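\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}{\boldsymbol{\alpha}}
\newcommand{\bv}{\boldsymbol{\beta}}
\newcommand{\gv}{\boldsymbol{\gamma}}
\newcommand{\pv}{\boldsymbol{\pi}}
\newcommand{\ev}{\boldsymbol{e}}
\newcommand{\vv}{\boldsymbol{v}}
\newcommand{\tv}{\boldsymbol{t}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\title{How many cycles does a phase-type distribution need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
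We show that every phase-type distribution has a Markovian representation whose transition graph has at most two directed cycles, and we characterize the distributions for which one is enough. Two cycles can be expensive: a nonreal pole of multiplicity $k$ forces a number of phases exponential in $k$, and we find the best possible base. With three cycles, the number of phases can be linear in the algebraic degree, provided that the dominant pole is simple, its coefficient is at most exponentially small in the degree, and some Markovian representation has rates bounded relative to the spectral gap.
\end{abstract}

\section{Introduction}

A phase-type (PH) distribution has an acyclic representation exactly when all of its poles are real \cite{OC91}. Nonreal poles require cycles. The monocyclic representation of Mocanu and Commault \cite{MC} spends one cycle, a Feedback-Erlang block, on each conjugate pair of poles, counted with multiplicity. Horv\'ath and Telek \cite{HT} append an Erlang tail to these blocks and obtain a constructive proof of O'Cinneide's characterization theorem \cite{OC90}. Recently Peralta \cite{P1} showed that all cycles can be made to pass through one state, which answers a question of He and Zhang \cite{HZ} on unicyclic representations. Despite the name, such a representation may have many cycles, and the number used in \cite{P1} depends on the poles. In both constructions, the states of a cycle have a common rate. The eigenvalue region of a single cycle with unequal holding parameters is studied in \cite{VG}.

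In this paper we ask how many cycles are needed when the rates along a cycle may differ, and what it costs to use few of them. We are not aware of earlier work on either question. One cycle can already fail at algebraic degree five. Two cycles always suffice, whatever the number of poles, but they may require exponentially many phases. Under the quantitative assumptions of Theorem \ref{thm:three}, a third cycle brings the order down to linear. For example, we give explicit densities of degree $2k+1$ which have no representation with one cycle, need $3^{k+o(k)}$ phases with two, and need only $O(k)$ phases with three.

The new ingredients are the constructions of the cycles and the lower bound. To pass from a suitable matrix to a nonnegative initial vector we use the Erlang tail of \cite{HT}, with an additional estimate of its length.

\section{Preliminaries}

We consider distributions with no mass at zero. A \emph{Markovian representation} of a density $f$ is a pair $(\av,\A)$ with $f(x)=-\av e^{\A x}\A\one$, where $\av$ is a probability vector and $\A$ is a transient generator. Its \emph{order} is the size of $\A$. A density with such a representation is PH. The \emph{poles} and the \emph{degree} of $f$ are those of its rational Laplace transform $f^*$, written in lowest terms.

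A real matrix is \emph{Metzler} if its off-diagonal entries are nonnegative. The largest real part of its eigenvalues, its \emph{spectral abscissa}, is then an eigenvalue. The matrix is \emph{stable} if this number is negative.

We use the following known facts (\cite{OC90}; see also \cite[Appendix B]{HT} and \cite[Lemma 3.1]{P1}). A PH density is positive on $(0,\infty)$ and has a unique pole $-\lambda_1<0$ of maximal real part, the \emph{dominant} pole. If every state of a Markovian representation can be visited, then $-\lambda_1$ is the spectral abscissa of its generator.

Let $n_1$ be the multiplicity of the dominant pole. Define $\kappa>0$ and $F$ by
\begin{equation}\label{eq:F}
f(x)\sim\kappa x^{n_1-1}e^{-\lambda_1x}\quad(x\to\infty),\qquad F(x)=\kappa^{-1}e^{\lambda_1x}f(x).
\end{equation}
We call the poles of $F^*$ the \emph{shifted poles} of $f$. Apart from $0$, they have negative real part.

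\begin{definition}
The graph of a Metzler matrix has an arc $i\to j$ for each positive entry $(i,j)$ with $i\ne j$. A \emph{cycle} is a simple directed cycle of this graph; different cycles may overlap. We write $\ord_c(f)$ for the least order of a Markovian representation of $f$ with at most $c$ cycles, and $\ord_c(f)=\infty$ if there is none.
\end{definition}

Our first result determines the number of cycles. Part (b) is the known result of \cite{OC91}, included for completeness.

\begin{theorem}\label{thm:count}
Let $f$ be a PH density, and let $z_1,\dots,z_r$ be its distinct shifted poles in the open upper half-plane.
\begin{itemize}
\item[(a)] $f$ has a Markovian representation with at most two cycles, whose generator is upper bidiagonal apart from at most two entries below the diagonal.
\item[(b)] $\ord_0(f)<\infty$ iff $r=0$.
\item[(c)] If $r\ge1$, then $\ord_1(f)<\infty$ iff every $z_j$ is a simple pole and there are $t_1,\dots,t_m>0$ and $w\in(0,1]$ such that
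\begin{equation}\label{eq:one}
\prod_{i=1}^m(1+t_iz_j)=w,\qquad j=1,\dots,r.
\end{equation}
\end{itemize}
\end{theorem}

The next two results concern the number of phases.

\begin{theorem}\label{thm:two}
Let $\pi/2<\theta<\pi$, $\rho=\tan(\theta/4)<1$ and $k\ge3$.
\begin{itemize}
\item[(a)] Every $z\neq0$ with argument $\theta$ has a neighborhood, depending on $k$, with the following property. If a PH density $f$ has at least $k$ shifted poles in it, counted with multiplicity, then
\begin{equation}\label{eq:lower}
\ord_2(f)+1\ \ge\ \frac{(1-\rho^2)\rho^3}{10k}\,\rho^{-2k}.
\end{equation}
In particular, this holds if $z$ is a shifted pole of multiplicity $k$.
\item[(b)] The base $\rho^{-2}$ cannot be increased. Write $e^{\ii\theta}=-\delta+\ii\omega$ and let
\begin{equation}\label{eq:fk}
f_k(x)=\kappa_ke^{-x}\left(1+\frac{(\delta x/4)^{k-1}}{(k-1)!}\,e^{-\delta x}\cos\omega x\right),
\end{equation}
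where $\kappa_k$ is the normalizing constant. Then $f_k$ is a PH density of degree $2k+1$, and
\[
\ord_1(f_k)=\infty,\qquad\lim_{k\to\infty}\ord_2(f_k)^{1/k}=\rho^{-2},\qquad\ord_3(f_k)\le C_\theta k.
\]
\end{itemize}
\end{theorem}

\begin{theorem}\label{thm:three}
Let $0<\delta\le1$. Suppose that $f$ has degree $d$ and has a Markovian representation, of any order, with $|A_{ii}|\le\Lambda$ for all $i$. Suppose that the dominant pole is simple and that all other poles have real part at most $-\lambda_1-\delta\Lambda$. Then, with $\kappa$ as in \eqref{eq:F},
\[
\ord_3(f)\le C_\delta\left(d+\log^+\frac{\Lambda}{\kappa}\right),
\]
where $C_\delta$ depends only on $\delta$.
\end{theorem}

Every representation has order at least $d$. So for fixed $\delta$ and $\kappa/\Lambda\ge e^{-O(d)}$, three cycles are as good as any number of cycles, up to a constant factor.

\section{Procedure and proof}

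This section gives the constructions and deduces the upper bounds. The necessary conditions in Theorem \ref{thm:count} and the lower bound \eqref{eq:lower} are proved in Appendix \ref{app:nec}. The lemmas of this section are proved in Appendix \ref{app:suf}.

\subsection{Sketch of the algorithm}

We work with $F$ and with Metzler matrices whose row sums are unrestricted. The conditions on the row sums are restored at the end.
\begin{itemize}
\item Step 1. We express the characteristic polynomial of a matrix through rational functions attached to its cycles.
\item Step 2. We choose these functions, for one, two or three cycles, so that the prescribed poles become eigenvalues. This replaces the Feedback-Erlang blocks and is the main step.
\item Step 3. We add states for the remaining poles and an Erlang tail, and rescale by a diagonal matrix. None of these operations creates a cycle.
\end{itemize}

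\subsection{Step 1: Cycle gains}

Let $\HH$ be a Metzler matrix with diagonal entries $-\sigma_i$. The \emph{gain} $\varphi(s)$ of a cycle is the product of the entries along its arcs, divided by the product of $s+\sigma_i$ over its states. Expanding the determinant over permutations gives the classical formula
\begin{equation}\label{eq:det}
\det(s\I-\HH)=\chi(s)\prod_i(s+\sigma_i),\qquad
\chi=\sum_{\mathcal S}(-1)^{|\mathcal S|}\prod_{l\in\mathcal S}\varphi_l,
\end{equation}
where $\mathcal S$ runs over the sets of pairwise disjoint cycles, including the empty set.

\begin{definition}
Take rates $\sigma_1,\dots,\sigma_u>0$, indices $1=i_0<i_1<\dots<i_c=u$ and weights $w_1,\dots,w_c\in(0,1]$. The corresponding \emph{$c$-cycle chain} is the matrix whose nonzero entries are
\[
H_{ii}=-\sigma_i,\qquad H_{i,i+1}=\sigma_i\ \ (i<u),\qquad H_{i_l,i_{l-1}}=w_l\sigma_{i_l}\ \ (1\le l\le c).
\]
\end{definition}

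This matrix has exactly $c$ cycles, and consecutive cycles share one state. The gains are $\varphi_l(s)=w_l\prod_{i=i_{l-1}}^{i_l}(1+s/\sigma_i)^{-1}$. For $c=1,2,3$ we have, respectively,
\begin{equation}\label{eq:chi}
\chi=1-\varphi_1,\qquad\chi=1-\varphi_1-\varphi_2,\qquad\chi=(1-\varphi_1)(1-\varphi_3)-\varphi_2.
\end{equation}
The chain is stable if $\chi>0$ on $[0,\infty)$, because its spectral abscissa is an eigenvalue.

Conversely, suppose that $1/\varphi_1,\dots,1/\varphi_c$ are polynomials with only negative real zeros, that $0<\varphi_l(0)\le1$, and that the polynomials have a common factor $(s+\sigma)^2$. Then the $\varphi_l$ are the gains of a $c$-cycle chain: we list the rates of each cycle with $\sigma$ first and last.

\subsection{Step 2: Placing the poles}

\subsubsection*{One cycle}

Condition \eqref{eq:one} says that $1-\varphi_1$ vanishes at each $z_j$. It involves an unknown integer $m$ and the arguments of the products. Outside a borderline case it reduces to a condition on moduli alone. For $a\in\mathbb R^r$ put
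\[
L_a(t)=\sum_{j=1}^ra_j\log|1+tz_j|.
\]

\begin{lemma}\label{lem:one}
Consider the nonzero vectors $a$ with $\sum_ja_j\ge0$. If one of them has $L_a>0$ on $(0,\infty)$, then \eqref{eq:one} has no solution. If none of them has $L_a\ge0$ on $(0,\infty)$, then \eqref{eq:one} has a solution.
\end{lemma}

Since $|1+tz|^2=1+2t\re z+t^2|z|^2$, the vector $a=(1,-1,0,\dots,0)$ shows that one cycle fails whenever
\begin{equation}\label{eq:obst}
\re z_1\ge\re z_2\quad\text{and}\quad|z_1|\ge|z_2|.
\end{equation}

\subsubsection*{Two cycles}

We first describe the idea. A polynomial $Q$ with simple negative zeros keeps this property under a small perturbation $\widetilde Q$, so $\widetilde Q/Q$ can interpolate any conjugate-symmetric data close to $1$. A common factor $(1+s/\sigma)^{-T}$ makes both gains very large at the poles. The equation $\varphi_1+\varphi_2=1$ then asks for $\varphi_1/\varphi_2$ to be close to $-1$ there. We achieve this with $\varphi_1/\varphi_2=(\widetilde Q/Q)^M$, interpolating values close to $e^{\pm\ii\pi/M}$. The cost lies in the size of $M$.

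For the formal statement, let $D_0$ be a nonconstant real monic polynomial whose zeros are simple, nonreal and have negative real part. With principal square roots, put
\begin{equation}\label{eq:S}
S(y)=\prod_{D_0(z)=0}(y+\sqrt z),\qquad
\mu=\min_{y\ge0}\left|\frac{S(-y)}{S(y)}\right|\in(0,1).
\end{equation}

\begin{lemma}\label{lem:two}
Let $0<\nu<\mu$. There is $C=C(D_0,\nu)$ such that, for every $k\ge1$, the polynomial $D_0^k$ divides the characteristic polynomial of a stable $2$-cycle chain of order at most $Ck\nu^{-k}$. The chain has rates in $[1/(Ck^2),Ck^2]$ and satisfies $\chi(0)\ge1/3$.
\end{lemma}

\subsubsection*{Three cycles}

In the third expression of \eqref{eq:chi}, the largest terms at the poles are $\varphi_1\varphi_3$ and $-\varphi_2$. They already have opposite signs. Their cancellation requires a ratio close to $+1$, so the power $M$ is no longer needed.

\begin{lemma}\label{lem:three}
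Let $0<\delta\le1$, and let $D$ be a real monic polynomial of degree $d\ge1$ with zeros in $\{|z|\le2,\ \re z\le-\delta\}$. Then $D$ divides the characteristic polynomial of a stable $3$-cycle chain of order at most $C_\delta d$. The chain has rates in $[4,18/\delta]$ and satisfies $\chi(0)\ge1/3$.
\end{lemma}

\subsection{Step 3: Markovian representation}

Let $\G$ be a Metzler matrix with positive superdiagonal and zeros above the superdiagonal. Its communicating classes are consecutive intervals of states. We call $\G$ \emph{admissible} for $f$ if
\begin{itemize}
\item the denominator of $F^*$ divides $\det(s\I-\G)$, and
\item the first $n_1$ classes have spectral abscissa $0$ and the others are stable.
\end{itemize}
The next lemma extends the Erlang tail argument of \cite{HT} from monocyclic generators to admissible matrices.

\begin{lemma}\label{lem:tail}
Let $f$ be a PH density and let $\G$ be admissible for $f$. Then, for some $n$, $f$ has a Markovian representation whose graph is that of $\G$ with a path of $n$ new states attached after the last state.
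\end{lemma}

The length of the tail is controlled by the numbers
\begin{equation}\label{eq:aj}
a_j=\left.\Bigl(1+\frac1\lambda\frac{\mathrm d}{\mathrm dx}\Bigr)^jF(x)\right|_{x=0},\qquad j\ge0.
\end{equation}

\begin{lemma}\label{lem:short}
Let $n_1=1$. Let $\HH$ be a stable cycle chain of order $u$ with rates in $[\eta\lambda,\lambda]$ and $\chi(0)\ge1/3$, and suppose that
\[
\G=\begin{pmatrix}0&\sigma_1\ev_1^T\\0&\HH\end{pmatrix}
\]
is admissible. If $a_j\ge0$ and $|a_j-1|\le Ke^{-pj}$ for all $j$, where $K\ge1$ and $p>0$, then Lemma \ref{lem:tail} holds with
\[
n=\left\lceil\frac{(u+1)\log(3/\eta)+\log K}{p}\right\rceil.
\]
\end{lemma}

\subsection{Proofs of the upper bounds}

\subsubsection*{Proof of Theorem \ref{thm:count}, sufficient direction.}

If $r\ge1$, choose $D_0$ and $k$ so that $D_0^k$ contains all nonreal shifted poles with their multiplicities, and take $\HH$ from Lemma \ref{lem:two}. Build $\G$ from the following diagonal blocks, in this order: $n_1$ blocks $(0)$; the block $\HH$; and a block $(z)$ for each negative real shifted pole $z$, repeated according to its multiplicity. Join consecutive blocks by an entry $1$ on the superdiagonal. Then $\G$ is admissible, and Lemma \ref{lem:tail} gives (a). If $r=0$, omit $\HH$; this gives (a) and (b).

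For (c), let $\HH$ instead be the $1$-cycle chain with rates $1/t_i$ and weight $w$. Here $m\ge2$, since $z_1$ is nonreal. If $w<1$, then $\HH$ is stable and we proceed as before. If $w=1$, its spectral abscissa is $0$, and we use only $n_1-1$ blocks $(0)$. \qed

\subsubsection*{Proof of Theorem \ref{thm:two}(b).}

The second term in the parentheses of \eqref{eq:fk} has modulus at most $e^{-3\delta x/4}$. Hence $f_k$ is positive on $(0,\infty)$. It has the simple dominant pole $-1$, so it is PH by \cite{OC90}. Its other shifted poles are $z=e^{\ii\theta}$ and $\bar z$, each of multiplicity $k$. By Theorem \ref{thm:count}(c), $\ord_1(f_k)=\infty$. We have
\[
a_j-1=\re\left[\binom{j}{k-1}\Bigl(\frac{\delta}{4\lambda}\Bigr)^{k-1}\Bigl(1+\frac z\lambda\Bigr)^{j-k+1}\right].
\]
If $\lambda\ge1/\delta$, then $|1+z/\lambda|^2\le1-\delta/\lambda$, and the binomial theorem gives
\[
|a_j-1|\le\Bigl(\Bigl|1+\frac z\lambda\Bigr|+\frac\delta{4\lambda}\Bigr)^j\le e^{-\delta j/(4\lambda)}.
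\]
In particular $a_j\ge0$, and Lemma \ref{lem:short} applies with $K=1$ and $p=\delta/(4\lambda)$.

Let $D_0(s)=(s-z)(s-\bar z)$. Lemma \ref{lem:three} with $D=D_0^k$, followed by Lemma \ref{lem:short} with $\lambda=18/\delta$, gives $\ord_3(f_k)\le C_\theta k$.

For two cycles, $S(y)=y^2+2y\cos(\theta/2)+1$. The minimum in \eqref{eq:S} is attained at $y=1$, so
\[
\mu=\frac{1-\cos(\theta/2)}{1+\cos(\theta/2)}=\rho^2.
\]
Lemmas \ref{lem:two} and \ref{lem:short}, with $\lambda=O(k^2)$ and $1/\eta=O(k^4)$, give $\ord_2(f_k)=O(\nu^{-k}k^3\log k)$ for every $\nu\in(0,\rho^2)$. Together with \eqref{eq:lower}, this proves the limit. \qed

\subsubsection*{Proof of Theorem \ref{thm:three}.}

Rescale time so that $\Lambda=1$. The case $d=1$ is trivial. Let $(\av,\A)$ be the given representation. All poles lie in the Gershgorin disc $|s+1|\le1$, so $\lambda_1\le2$ and the shifted poles have modulus at most $2$. Write $F^*(s)=N(s)/(sD(s))$ with $D$ monic of degree $d-1$, and apply Lemma \ref{lem:three} to $D$. For $\lambda=18/\delta$,
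\[
a_j=\kappa^{-1}\av\Bigl(\I+\frac{\A+\lambda_1\I}\lambda\Bigr)^j(-\A\one)\ge0.
\]
Since $\|\A\|_\infty\le2$ and $\|\A\one\|_\infty\le1$, we have $|f^*(s-\lambda_1)|\le1$ for $|s|=5$. The maximum principle gives $|N|\le7^d/\kappa$ on $|s|\le5$.

Let $\Gamma$ be the boundary of $\{|s|\le3,\ \re s\le-\delta/2\}$. On $\Gamma$ we have $|sD(s)|\ge(\delta/2)^d$ and $|1+s/\lambda|^2\le1-\delta^2/36$. The residue of $F^*$ at $0$ is $1$, and $\Gamma$ surrounds the other poles. Therefore
\[
|a_j-1|=\left|\frac1{2\pi\ii}\oint_\Gamma\Bigl(1+\frac s\lambda\Bigr)^jF^*(s)\,\mathrm ds\right|
\le\frac3\kappa\Bigl(\frac{14}\delta\Bigr)^de^{-\delta^2j/72}.
\]
Lemma \ref{lem:short} with $\eta=2\delta/9$ completes the proof. \qed

\section{Worked examples}

\emph{One cycle is not enough.} The density proportional to
\[
e^{-x}\bigl(3+e^{-x}\cos3x+e^{-2x}\cos x\bigr)
\]
has degree five and simple poles, with $z_1=-1+3\ii$ and $z_2=-2+\ii$. Both inequalities in \eqref{eq:obst} are strict. So it needs two cycles, as does every PH density with sufficiently close poles. In smaller degree there is at most one conjugate pair, and Lemma \ref{lem:one} shows that one cycle suffices.

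\medskip\noindent
\emph{Two cycles carry a triple pair.} Take the $2$-cycle chain with rates
\[
6,\ 6,\ 6,\ 6,\ 6,\ 5,\ 7,\ 6-\sqrt{10},\ 6+\sqrt{10},
\]
shared state $i_1=4$, and weights $w_1=325/1296$, $w_2=15/91$. In terms of $v=(s+6)^2$,
\[
\varphi_1=\frac{325}{v^2},\qquad\varphi_2=\frac{5400}{v(v-1)(v-10)},\qquad
\det(s\I-\HH)=(s+6)(v+5)^3(v-26).
\]
The chain is stable and has triple eigenvalues $-6\pm\ii\sqrt5$. Step 3 turns it into a representation of the density proportional to $e^{-x}(1+x^2e^{-6x}\cos\sqrt5x)$ with two cycles. A monocyclic representation needs three.

\medskip\noindent
\emph{Two cycles are expensive.} For $\theta=2\pi/3$ we have $\rho^{-2}=3$, which gives the example of the introduction. By \eqref{eq:lower}, $\ord_2(f_k)+1\ge3^k/(78k)$. Thus $f_{25}$, which has degree $51$, needs more than $4\cdot10^8$ phases if only two cycles are allowed.

\section{Conclusion}

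Once the rates along a cycle may differ, the number of cycles need not grow with the number of poles: a bidiagonal generator with two feedback transitions represents any PH distribution. The price can be exponential, and under the assumptions of Theorem \ref{thm:three} a third feedback transition removes it. We have not estimated the order with three cycles when the dominant pole is multiple, and we have not optimized the dependence on $\delta$.

\begin{thebibliography}{9}

\bibitem{HZ} Q.-M. He and H. Zhang. A note on unicyclic representations of phase type distributions. \emph{Stochastic Models}, 21:465--483, 2005.

\bibitem{HT} I. Horv\'ath and M. Telek. A constructive proof of the phase-type characterization theorem. \emph{Stochastic Models}, 31:316--350, 2015. arXiv:1502.00521.

\bibitem{Maier} R. S. Maier. The algebraic construction of phase-type distributions. \emph{Stochastic Models}, 7:573--602, 1991.

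\bibitem{MC} S. Mocanu and C. Commault. Sparse representations of phase-type distributions. \emph{Stochastic Models}, 15:759--778, 1999.

\bibitem{OC90} C. A. O'Cinneide. Characterization of phase-type distributions. \emph{Stochastic Models}, 6:1--57, 1990.

\bibitem{OC91} C. A. O'Cinneide. Phase-type distributions and invariant polytopes. \emph{Advances in Applied Probability}, 23:515--535, 1991.

\bibitem{P1} O. Peralta. Characterization of phase-type distributions by feedback Cox representations. arXiv:2612.42880.

\bibitem{P2} O. Peralta. A Markov reward proof of the phase-type characterization theorem. arXiv:2612.46869.

\bibitem{VG} B. F. Verbeken and V. Ginis. On the spectral region of $n$-cycle stochastic matrices. arXiv:2606.10143.

\end{thebibliography}

\appendix

\section{Proofs for the necessary direction}\label{app:nec}

Take a Markovian representation of $f$ and delete the states that cannot be visited. This increases neither the order nor the number of cycles. The matrix $\A+\lambda_1\I$ then has spectral abscissa $0$. We apply \eqref{eq:det} to it. Every nonreal shifted pole is a zero of $\chi$ of at least the same multiplicity.

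By the Perron--Frobenius theorem, the diagonal entries of an irreducible Metzler matrix of size at least two are strictly below its spectral abscissa. So $\sigma_i>0$ for each state on a cycle, and every gain satisfies
\begin{equation}\label{eq:der}
\varphi(s)=\frac{w}{\prod_i(1+s/\sigma_i)},\qquad
-\varphi'(s)=\varphi(s)\sum_i\frac1{s+\sigma_i},\qquad w>0.
\end{equation}
The sum has negative imaginary part in the upper half-plane and is positive on $(0,\infty)$. Hence $\varphi'$ has no zeros in the slit plane $\Omega=\mathbb C\setminus(-\infty,0]$.

\subsection{Proof of Theorem \ref{thm:count}, necessary direction}

If there is no cycle, then $\chi=1$ and all poles are real. If there is one, then $\chi=1-\varphi$, and its nonreal zeros are simple. Since $\chi$ has no positive zero and tends to $1$ at infinity, $w\le1$. The equations $\varphi(z_j)=1$ are \eqref{eq:one} with $t_i=1/\sigma_i$. \qed

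\subsection{Proof of Theorem \ref{thm:two}(a)}

We differentiate $\varphi_1+\varphi_2=1$ to remove the constant, as in the classical treatment of unit equations, and then apply the Schwarz lemma to $\log(\varphi_1'/\varphi_2')$.

Suppose that no neighborhood works. Then there is an integer $N$, with $N+1$ smaller than the right side of \eqref{eq:lower}, and a sequence of representations of order at most $N$, with at most two cycles, whose functions $\chi$ have $k$ zeros tending to $z$. We pass to subsequences freely.

\medskip\noindent
\emph{First we take a limit.} By \eqref{eq:der}, for every cycle the function $g=\varphi'/\varphi'(1)$ has an analytic logarithm on $\Omega$ with
\begin{equation}\label{eq:g}
\log g(1)=0,\qquad\log g\text{ real on }(0,\infty),\qquad
-(N+1)\pi\le\im\log g(s)\le0\quad(\im s>0).
\end{equation}
These logarithms take values in a fixed strip and vanish at $1$. They therefore form a locally bounded family, and their limits also satisfy \eqref{eq:g}.

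Let $\Phi$ be one gain or the sum of two, and suppose that $\Phi-1$ has $m\ge1$ zeros tending to $z$. The derivative of $(\Phi-1)/\Phi'(1)$ is a convex combination of the corresponding functions $g$. It converges locally uniformly to $pg_1+(1-p)g_2$, where $0\le p\le1$ and $g_1,g_2$ satisfy \eqref{eq:g}; for one gain we take $p=1$. The functions $(\Phi-1)/\Phi'(1)$ vanish at points tending to $z$, so they converge too. The limit is nonconstant, since its derivative at $1$ is $1$. By Hurwitz's theorem it has a zero of order at least $m$ at $z$. Thus $pg_1+(1-p)g_2$ has a zero of order at least $m-1$ there.

For one gain this forces $m=1$. As $k\ge3$, the forms $\chi=1$, $\chi=1-\varphi_1$ and $\chi=(1-\varphi_1)(1-\varphi_2)$ are excluded. So the two cycles intersect and $\chi=1-\varphi_1-\varphi_2$. We may take $m=k$, and then $0<p<1$. Put
\[
h=\log\frac p{1-p}+\log g_1-\log g_2.
\]
This function is analytic on $\Omega$, real on $(0,\infty)$, and satisfies $|\im h|\le(N+1)\pi$. Moreover, $e^h+1$ vanishes to order at least $k-1$ at $z$. Hence $|\im h(z)|\ge\pi$, and $h'$ vanishes to order at least $k-2$ at $z$ and $\bar z$.

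\medskip\noindent
\emph{Next we estimate $h$.} The map
\[
\zeta=\frac{\sqrt{s/|z|}-1}{\sqrt{s/|z|}+1}
\]
takes $\Omega$ conformally onto the unit disc, and takes $|z|,z,\bar z$ to $0,\ii\rho,-\ii\rho$. We regard $h$ as a function of $\zeta$ from now on. The Schwarz--Pick lemma for a strip gives
\[
|h'(\zeta)|\le\frac{4(N+1)}{1-|\zeta|^2}.
\]
Let $b(\zeta)=(\zeta^2+\rho^2)/(1+\rho^2\zeta^2)$. Then $h'/b^{k-2}$ is analytic in the disc. On the circle of radius $R>\rho$ given by $R^2=1-(1-\rho^2)/k$,
\[
|b|\ge\frac{R^2-\rho^2}{1-\rho^2R^2}=\frac{k-1}{k+\rho^2}\ge\frac{k-1}{k+1},
\]
so $|b|^{-(k-2)}\le e^2$ there. On the segment from $0$ to $\ii\rho$ we have $|b|\le\rho^2$. By the maximum principle,
\[
\pi\le|h(\ii\rho)-h(0)|\le\rho\cdot\rho^{2(k-2)}\cdot\frac{4e^2k(N+1)}{1-\rho^2}.
\]
Since $4e^2/\pi<10$, this contradicts the choice of $N$. \qed

\section{Proofs for the sufficient direction}\label{app:suf}

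\subsection{Proof of Lemma \ref{lem:one}}

A solution of \eqref{eq:one} gives $\sum_iL_a(t_i)=(\sum_ja_j)\log w\le0$. This proves the first claim.

For the second, let $\ell(t)=(\log(1+tz_j))_{j=1}^r\in\mathbb C^r$. The derivatives $\ell'(t)=(1/(t+1/z_j))_j$, $t>0$, span $\mathbb C^r$ over $\mathbb R$. Indeed, a nonzero real functional vanishing on them would give a linear relation between simple fractions with the distinct poles $-1/z_j$ and $-1/\bar z_j$. By the inverse function theorem, the sums of $2r$ values of $\ell$ cover a ball, with center $v$ and radius $\varepsilon>0$, say. The sums of $2rn$ values then cover the ball with center $nv$ and radius $n\varepsilon$.

By assumption, the convex cone generated by $\one$ and the vectors $\re\ell(t)$ lies in no closed half-space, so it equals $\mathbb R^r$. Applying this to $-\re v-\one$ gives a finite decomposition
\[
-\re v=c_0\one+\sum_ic_i\re\ell(\tau_i),\qquad c_0\ge1,\quad c_i\ge0,\quad\tau_i>0.
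\]
The vector $nv+\sum_i\lfloor nc_i\rfloor\ell(\tau_i)$ has real part $-nc_0\one+O(1)$. Its distance from the set $-nc_0\one+2\pi\ii\mathbb Z^r$ is therefore bounded, and is less than $n\varepsilon$ for large $n$. So some point of that set is a sum of values of $\ell$. Exponentiating gives \eqref{eq:one} with $w=e^{-nc_0}$. \qed

\subsection{An interpolation formula}

Let $D$ and $Q$ be real polynomials. We write $g_1\equiv g_2$ if $g_1-g_2$ is analytic and vanishes at each zero of $D$ with at least its multiplicity. Let $g$ be analytic near these zeros, with $g(\bar s)=\overline{g(s)}$. There is a unique polynomial $E_g$ of degree less than $\deg D$ with $E_g\equiv Qg$. It is real and depends linearly on $g$. Suppose that $\Gamma$ is a union of closed curves with disjoint interiors which surround the zeros of $D$, and that $g$ is analytic on and inside $\Gamma$. Hermite's formula states that
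\begin{equation}\label{eq:hermite}
\frac{E_g(s)}{D(s)}=\frac1{2\pi\ii}\oint_\Gamma\frac{Q(\zeta)g(\zeta)}{D(\zeta)}\,\frac{\mathrm d\zeta}{s-\zeta}\qquad\text{for $s$ outside }\Gamma.
\end{equation}

\subsection{Proof of Lemma \ref{lem:two}}

Let $d_0=\deg D_0$, $D=D_0^k$ and $d=kd_0$. Both degrees are even. Constants depend only on $D_0$ and $\nu$.

\medskip\noindent
\emph{First we choose a polynomial whose zeros stay real under perturbation.} We use the classical Chebyshev--Markov construction
\[
Q(s)=\tfrac12\bigl(S(\sqrt s)^{2k}+S(-\sqrt s)^{2k}\bigr).
\]
This is a real monic polynomial in $s$ of degree $d$. Since $S(y)S(-y)=D_0(y^2)$,
\[
\frac QD=\frac{b^k+b^{-k}}2,\qquad b(s)=\frac{S(-\sqrt s)}{S(\sqrt s)}.
\]
For $t\ge0$ let $\psi(t)=\sum_z\arg(\ii t+\sqrt z)$ be the argument of $S(\ii t)$. Every $\sqrt z$ has positive real part. Hence $\psi$ increases from $0$ to $d_0\pi/2$, with $\psi(t)\le Ct$ and $d_0\pi/2-\psi(t)\le C/t$. On the negative axis,
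\[
(Q/D)(-t^2)=\cos2k\psi(t).
\]

Let $E$ be a real polynomial of degree less than $d$ with
\begin{equation}\label{eq:small}
|E/D|\le\tfrac12\quad\text{on }(-\infty,0].
\end{equation}
Then $(Q+E)/D$ has sign $(-1)^l$ at the point where $2k\psi=l\pi$, for $0\le l<d$, and it tends to $1=(-1)^d$ at $-\infty$. So all $d$ zeros of $Q+E$ are negative. At each zero $|\cos2k\psi|\le1/2$, which implies $\pi/3\le2k\psi\le d\pi-\pi/3$. The zeros thus lie in $[-Ck^2,-1/(Ck^2)]$. Also $Q(0)=D(0)>0$, so $(Q+E)(0)\ge Q(0)/2$. All of this applies in particular to $E=0$.

\medskip\noindent
\emph{Next we choose $M$.} The function $|b|$ is at most $1$ and extends continuously to the closed upper half-plane, including infinity. It is at least $\mu$ on the positive axis, and equals $1$ on the negative axis and at infinity. Viewing the half-plane as a disc, we find a circle in the open upper half-plane, independent of $k$, which surrounds the zeros of $D_0$ in that half-plane and on which $|b|\ge\nu$. On this circle and its reflection, $|Q/D|\le\nu^{-k}$.

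Let $g_1=e^{\pm\ii\pi/M}-1$, where the sign is that of $\im s$. Since $|g_1|\le\pi/M$, formula \eqref{eq:hermite} gives $|E_{g_1}/D|\le C_1\nu^{-k}/M$ on the real line. We take $M=\lceil4C_1\nu^{-k}\rceil$, so that this bound is at most $1/4$.

\medskip\noindent
\emph{Then we choose $T$.} Fix $\sigma>0$ so large that $U(s)=1+s/\sigma$ has modulus less than $1$ at the zeros of $D_0$. Around these zeros fix small disjoint closed discs of equal radius, away from the real axis, on which $|U|\le q<1$. We have $|Q/Q(0)|\le C^k$ on the discs and $|Q/D|\le C^k$ on their boundaries. Put
\[
V=2^{M+2}\,U^T\Bigl(\frac Q{Q(0)}\Bigr)^M,\qquad
g_2=e^{\pm\ii\pi/M}\bigl((1-V)^{-1/M}-1\bigr).
\]
On the discs $|V|\le4(2C^k)^Mq^T$. Once this is at most $1/2$, the binomial series defines $g_2$ and gives $|g_2|\le2|V|$. Take $T=\lceil C_2kM\rceil\ge2$ with $C_2$ sufficiently large. Then \eqref{eq:hermite}, on the boundaries of the discs, gives $|E_{g_2}/D|\le1/4$ on the real line.

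\medskip\noindent
\emph{Finally we define the gains.} The polynomial $E=E_{g_1}+E_{g_2}$ satisfies \eqref{eq:small}. Let $\widetilde Q=Q+E$. Neither $Q$ nor $\widetilde Q$ vanishes at a zero of $D$, and
\[
\widetilde Q/Q\equiv e^{\pm\ii\pi/M}(1-V)^{-1/M},\qquad\text{so}\qquad(Q/\widetilde Q)^M\equiv V-1.
\]
Consequently the functions
\[
\varphi_1=\frac1V,\qquad
\varphi_2=\frac1V\Bigl(\frac Q{\widetilde Q}\Bigr)^M=\frac{Q(0)^M}{2^{M+2}U^T\widetilde Q^M}
\]
satisfy $\varphi_1+\varphi_2\equiv1$. Their values at $0$ lie in $(0,1/4]$, and their reciprocals are polynomials with negative zeros and the common factor $U^2$. They are therefore the gains of a $2$-cycle chain of order $2(T+Md)-1\le Ck\nu^{-k}$, with rates in the stated range. The gains decrease on $[0,\infty)$, so $\chi\ge1/2$ there and the chain is stable. By \eqref{eq:det}, $D$ divides its characteristic polynomial. \qed

\subsection{Proof of Lemma \ref{lem:three}}

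Here constants depend only on $\delta$. Let $\mathcal K=\{|s|\le3,\ \re s\le-\delta/2\}$, with boundary $\Gamma$, and let $J=[-6,-4]\cup\{0\}$. Put $\sigma=18/\delta$ and $U=1+s/\sigma$, so that $|U|^2\le1-\delta^2/36$ on $\mathcal K$.

Let $Q(s)=\cos(d\arccos(s+5))$ be the Chebyshev polynomial of $[-6,-4]$. Then $Q(0)\ge1$ and $|Q|\le18^d$ on $\mathcal K$. Also $|D|\ge(\delta/2)^d$ on $\Gamma$, $|D|\le8^d$ on $J$, and the distance between $J$ and $\mathcal K$ is at least $\delta/2$. So \eqref{eq:hermite} gives
\begin{equation}\label{eq:EJ}
\max_J|E_g|\le C^d\max_{\mathcal K}|g|
\end{equation}
whenever $g$ is analytic on $\mathcal K$. Put
\[
V_1=4U^T,\qquad V_3=4U^T\frac Q{Q(0)},\qquad g=\frac1{(1-V_1)(1-V_3)}-1.
\]
On $\mathcal K$, both $|V_1|$ and $|V_3|$ are at most $4\cdot18^de^{-\delta^2T/72}$. Take $T=\lceil C_1d\rceil\ge2$ with $C_1$ sufficiently large. Then $g$ is analytic on $\mathcal K$, and \eqref{eq:EJ} gives $|E_g|\le1/2$ on $J$.

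The polynomial $Q$ alternates between $1$ and $-1$ at $d+1$ points of $[-6,-4]$. Hence all $d$ zeros of $\widetilde Q=Q+E_g$ lie in that interval. Moreover $\widetilde Q(0)\ge Q(0)/2$. Define
\[
\varphi_1=\frac1{V_1},\qquad\varphi_3=\frac1{V_3},\qquad
\varphi_2=\varphi_1\varphi_3\frac Q{\widetilde Q}=\frac{Q(0)}{16\,U^{2T}\widetilde Q}.
\]
These are the gains of a $3$-cycle chain of order $4T+2d-2$ with rates in $[4,\sigma]$. Since $Q/\widetilde Q\equiv(1-V_1)(1-V_3)$, we get $\varphi_2\equiv(1-\varphi_1)(1-\varphi_3)$. Thus $\chi\equiv0$, and $D$ divides the characteristic polynomial. On $[0,\infty)$ we have $\varphi_1,\varphi_3\le1/4$ and $\varphi_2\le1/8$. So $\chi\ge7/16$ there, and the chain is stable. \qed

\subsection{Proof of Lemma \ref{lem:tail}}

The argument follows \cite{HT}. The nonnegativity of coefficients such as $a_j$ for large $\lambda$ goes back to Maier \cite{Maier}. Similar treatments of a zero at the origin and of the final rescaling appear in \cite{P2}.

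Let $u$ be the size of $\G$. Because of the shape of $\G$, the vectors $\ev_u,\G\ev_u,\dots,\G^{u-1}\ev_u$ form a basis. Choose the row vector $\gv$ so that $\gv\G^j\ev_u=F^{(j)}(0)$ for $0\le j<u$. Both $F$ and $\gv e^{\G x}\ev_u$ solve the differential equation given by the characteristic polynomial of $\G$, so they coincide. With $\PP=\I+\G/\lambda$, it follows that $a_j=\gv\PP^j\ev_u$.

\medskip\noindent
\emph{First we show that it is enough to find $\lambda>0$ and $n\ge1$ with}
\begin{equation}\label{eq:goal}
\gv\PP^n\ge0,\qquad a_0,\dots,a_{n-1}\ge0.
\end{equation}
Expanding the inverse of $s\I-\G=(s+\lambda)\I-\lambda\PP$ gives
\[
F^*(s)=\sum_{j=0}^{n-1}\frac{a_j}\lambda\Bigl(\frac\lambda{s+\lambda}\Bigr)^{j+1}
+\gv\PP^n(s\I-\G)^{-1}\ev_u\Bigl(\frac\lambda{s+\lambda}\Bigr)^n.
\]
Append to $\G$ a path of $n$ states with diagonal entries $-\lambda$ and forward entries $\lambda$, entered from state $u$ through an entry $1$. Subtract $\lambda_1\I$ and call the result $\B_0$. The last identity says that
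\[
f(x)=\bv_0e^{\B_0x}\tv,\qquad
\bv_0=\kappa\Bigl(\gv\PP^n,\frac{a_{n-1}}\lambda,\dots,\frac{a_0}\lambda\Bigr)\ge0,\qquad\tv=\lambda\ev_{u+n}.
\]
The matrix $\B_0$ is Metzler and stable, and every state leads to the last one. Hence $\vv=-\B_0^{-1}\tv$ is strictly positive. Put $\Delta=\operatorname{diag}(\vv)$, $\B=\Delta^{-1}\B_0\Delta$ and $\bv=\bv_0\Delta$. Then $-\B\one=\Delta^{-1}\tv\ge0$ and $\bv\one=\int f=1$. So $(\bv,\B)$ is a Markovian representation of $f$ with the required graph.

\medskip\noindent
\emph{Next we find $\tau>0$ with $\gv e^{\G\tau}>0$.} The matrix $\G$ is block upper bidiagonal with respect to its classes. Let $\mathbf R_l(s)$ be the resolvent of the $l$th diagonal block, and let $\mathbf E_l$ be the nonzero nonnegative block to its right. For $l\le l'$, the $(l,l')$ block of $(s\I-\G)^{-1}$ is $\mathbf R_l\mathbf E_l\mathbf R_{l+1}\cdots\mathbf R_{l'}$.

By the Perron--Frobenius theorem, $s\mathbf R_l(s)$ tends to a strictly positive matrix of rank one as $s\to0$ if $l\le n_1$, and $\mathbf R_l(0)$ is strictly positive if $l>n_1$. Let state $j$ belong to class $l'$, and put $m=\min(l',n_1)$. Only the product starting with $l=1$ has a pole of order $m$ at $0$; the others have smaller order. Therefore
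\[
\lim_{s\to0}s^m\gv(s\I-\G)^{-1}\ev_j=c_j\,\gv^{(1)}\vv_1,\qquad c_j>0,
\]
where $\gv^{(1)}$ is the part of $\gv$ in the first class and $\vv_1$ is the positive right eigenvector of that class. For $j=u$ the limit is $(n_1-1)!$, by \eqref{eq:F}. So $\gv^{(1)}\vv_1>0$. All nonzero eigenvalues of $\G$ have negative real part. Hence $\gv e^{\G x}\ev_j$ is asymptotic to a positive multiple of $x^{m-1}$, and any large $\tau$ works.

\medskip\noindent
\emph{Finally we verify \eqref{eq:goal} for $n=\lceil\lambda\tau\rceil$ and large $\lambda$.} As $\lambda\to\infty$, we have $\PP^j-e^{\G j/\lambda}\to0$ uniformly in $0\le j\le n$. This gives $\gv\PP^n>0$. For any fixed $x_0>0$ it also gives $a_j>0$ when $\lambda x_0\le j<n$, since $F$ is positive on $(0,\infty)$.

For smaller $j$, let $F^{(l)}(0)>0$ be the first nonzero derivative of $F$ at $0$, and choose $C,R$ with $|F^{(i)}(0)|\le CR^i$ for all $i$. Since $\binom j{l+i}\le\binom jl j^i/i!$,
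\[
a_j=\sum_{i\ge l}\binom ji\lambda^{-i}F^{(i)}(0)
\ge\binom jl\lambda^{-l}\Bigl(F^{(l)}(0)-CR^l\bigl(e^{Rj/\lambda}-1\bigr)\Bigr).
\]
This is nonnegative for $j\le\lambda x_0$ if $x_0$ is small enough, independently of $\lambda$. \qed

\subsection{Proof of Lemma \ref{lem:short}}

Number the states of $\G$ by $0,1,\dots,u$ and put $\sigma_0=\sigma_1$. Take $\gv$ and $\PP$ as in the previous proof. By \eqref{eq:goal}, we only need to show that $\gv\PP^n\ge0$.

The row vector $(1,\sigma_0\ev_1^T(-\HH)^{-1})$ is a strictly positive left null vector of $\G$. Let $\pv$ be its multiple with $\pi_u=1$. The equations $\pv\G=0$ show that $\pi_i\sigma_i$ is nondecreasing in $i$. By Cramer's rule and \eqref{eq:det}, the $(1,u)$ entry of $(-\HH)^{-1}$ is $1/(\sigma_u\chi(0))$, so $\pi_0\sigma_0=\chi(0)\sigma_u$. Hence
\[
\pi_i\ge\chi(0)\sigma_u/\sigma_i\ge\eta/3\qquad\text{for all }i.
\]

Let
\[
m_i=\sup_{j\ge n}\ \max_{l\ge i}\ \bigl|(\gv-\pv)\PP^j\ev_l\bigr|.
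\]
Since $\pv\PP=\pv$, we have $m_u=\sup_{j\ge n}|a_j-1|\le Ke^{-pn}$. For $i\ge1$, column $i$ of $\PP$ contains the entry $P_{i-1,i}\ge\eta$ and at most two other nonzero entries. These lie in $[0,1]$ and in rows $l\ge i$. From
\[
P_{i-1,i}\,\ev_{i-1}=\PP\ev_i-\sum_{l\ge i}P_{li}\ev_l
\]
we obtain $m_{i-1}\le(3/\eta)m_i$. By the choice of $n$,
\[
m_0\le(3/\eta)^uKe^{-pn}\le\eta/3.
\]
Therefore $\gv\PP^n=\pv+(\gv-\pv)\PP^n\ge0$. \qed

\end{document}
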